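# On the Dimension Factor of Derivative-Free Methods in an Arbitrary Norm.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best derivative-free methods for smooth nonconvex problems need order $n\epsilon^{-2}$ function values in the Euclidean norm. We ask what replaces the factor $n$ when the trust region is a ball of another norm, the gradient is Lipschitz in that geometry with a known constant, and stationarity is measured in the dual norm. Function values are exact. For randomized methods, the smallest factor valid at all accuracies lies, up to constants, between $\max\{\sqrt n,k\}$ and $\sqrt{nk}$, where $k$ is the largest dimension of a nearly Euclidean subspace of the dual space. We determine this factor up to logarithms for every symmetric norm and every unitarily invariant norm on square matrices. For $\ell_p$ it is $\sqrt n$ if $p\le4/3$, $n^{2-2/p}$ if $4/3\le p\le2$, and $n$ if $p\ge2$. When the dimension and the normalized inverse accuracy exceed a polylogarithmic threshold, we also obtain matching bounds at each accuracy for the matrix norms and for $p\ge4/3$. Under the same condition, deterministic methods pay the factor $n$, up to logarithms, in every norm.

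## 1 Introduction.

In derivative-free optimization (DFO) an algorithm sees only values of the objective, and its cost is the number of values it requests. The main limitation of such algorithms is that this cost grows with the number of variables $n$.

Chaudhry and Scheinberg [9] analyzed this growth for model-based trust-region methods. They proved a bound of $O(n^2\epsilon^{-2})$ for a geometry-correcting method, and of $O(n\epsilon^{-2})$ when the models are built in random subspaces. See [7, 10] for refinements and [15] for the same rate by random search. For the Euclidean norm in high dimension, the order $n\epsilon^{-2}$ is now known to be optimal [16, 18].

A trust region, however, can be a ball of any norm. When gradients are available, steepest descent has the same iteration bound in every norm, and finite differences multiply that bound by $n$. The subspaces in [9] are drawn without regard to the gradient, and other ways of generating them are left there for future research. We show that outside the Euclidean geometry, a few evaluations spent on locating a well aligned subspace can replace $n$ by about $\sqrt n$, and that no norm allows a smaller factor.

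Let $X=(\mathbb R^n,\|\cdot\|)$ have dual norm $\|\cdot\|_*$. We consider the problem $\min_x\phi(x)$, started at $x_0=0$, under two assumptions.

**Assumption 1.1 (Initial gap).** $\phi(0)-\inf\phi\le\Phi$.

**Assumption 1.2 (Lipschitz gradient).** $\|\nabla\phi(x)-\nabla\phi(y)\|_*\le L\|x-y\|$ for all $x,y$.

A method knows $X,L,\Phi,\epsilon$ and may evaluate $\phi$ exactly at any points. It must return $\hat x$ with $\mathbb E\|\nabla\phi(\hat x)\|_*\le\epsilon$. Arithmetic is not counted. By rescaling, the least worst-case expected number of evaluations depends only on $X$ and $T=L\Phi/\epsilon^2$. We denote it by $N(X,T)$, and by $N_{\rm det}(X,T)$ for deterministic methods. The *dimension factor* of the norm is
$$
D(X)=\sup_{T\ge1}\frac{N(X,T)}{T}.
$$

Let $k(X)$ be the largest dimension of a subspace on which $\|\cdot\|_*$ is within a factor $2$ of a Euclidean norm. For every norm we prove (Theorem 4.5)
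$$
c\max\{\sqrt n,\ k(X)\}\le D(X)\le C\sqrt{n\,k(X)}.\tag{1.1}
$$
Thus the factor $n$ is necessary exactly when the dual space has a nearly Euclidean subspace of dimension proportional to $n$.

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. A *unitarily invariant* norm on $d\times d$ matrices, where $n=d^2$, is a symmetric norm of the singular values. Put $b_q=\max_{g\ne0}\|g\|_*/\|g\|_q$, with Schatten norms in the matrix case. Up to powers of $\log n$ we prove (Theorem 4.6)
$$
D(X)\approx\sqrt n\,(b_4/b_2)^2\ \ \text{(symmetric)},\qquad D(X)\approx d\,(b_\infty/b_2)^2\ \ \text{(unitarily invariant)}.\tag{1.2}
$$

| Trust-region norm | $D(X)$, up to logarithms |
|---|---|
| $\ell_p$, $1\le p\le4/3$ | $n^{1/2}$ |
| $\ell_p$, $4/3\le p\le2$ | $n^{2-2/p}$ |
| $\ell_p$, $2\le p\le\infty$ | $n$ |
| Schatten $p$, $1\le p\le2$ | $d^{3-2/p}$ |
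| Schatten $p$, $2\le p\le\infty$ | $d^2$ |

These bounds also add to what [9] gives under its own assumptions. Euclidean smoothness implies Assumption 1.2 for $\ell_{4/3}$ with the same $L$. Hence $\tilde O(\sqrt n\,\epsilon^{-2})$ values suffice for $\mathbb E\|\nabla\phi(\hat x)\|_4\le\epsilon$. Since $\|g\|_2\le n^{1/4}\|g\|_4$, this contains the Euclidean rate up to logarithms.

The lower bounds in (1.1) and (1.2) are proved at a constant value of $T$. If $n$ and $T$ exceed a fixed power of $\log(8nT)$, we prove two further statements, up to powers of that logarithm (Theorem 5.2 and Corollary 5.3):

- $N_{\rm det}(X,T)\approx nT$ for every norm.
- $N(X,T)\approx D(X)\,T$ for every unitarily invariant norm and for $\ell_p$ with $p\ge4/3$.

For $p<4/3$ we do not prove that the factor $\sqrt n$ remains necessary as $T$ grows.

The earlier sublinear bounds for this problem that we know of assume additional structure. Examples are sparse or compressible gradients [3, 5] and a Hessian of small trace [16]. For convex problems, an $\ell_1$ proximal setup reduces the dimension dependence under Euclidean smoothness [12]. We assume none of these. Our proofs borrow from sketching, randomized linear algebra and adaptive sensing, as indicated where each tool is used.

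Section 2 reduces the complexity of a subspace method to the task of generating one aligned direction. Section 3 constructs the generators. Section 4 proves the lower bounds on $D(X)$, and Section 5 treats high accuracy.

Throughout, $c,C$ are positive absolute constants, $|\cdot|$ is a Euclidean norm and $\gamma$ is a standard Gaussian vector. We use two classical results [2].

- **John's theorem.** After a linear change of variables, $|x|\le\|x\|\le\sqrt n|x|$. Moreover, there are finitely many *contact points* $u_i$ with $|u_i|=\|u_i\|=1$, and weights $c_i\in(0,1]$, such that $\sum_ic_iu_iu_i^T=I$. We call these John coordinates.
- **The Dvoretzky–Milman theorem.** If $\|g\|_*\le b|g|$ for all $g$, then
$$
k(X)\ge c\,(\mathbb E\|\gamma\|_*/b)^2.\tag{1.3}
$$

## 2 A subspace trust-region method and its analysis.

A *measurement* of an unknown vector $g$ is a value $\langle g,y\rangle$. The direction $y$ may depend on earlier answers.

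**Definition 2.1 (Generator).** A *$D$-generator* is a randomized procedure that, for every $g$, makes at most one measurement in expectation and returns $v$ with
$$
\|v\|\le1,\qquad \mathbb E\langle g,v\rangle^2\ge\|g\|_*^2/D.
$$

A generator may call a routine that costs $m$ measurements with probability $1/m$, and return $v=0$ otherwise. A uniformly random unit vector is an $n$-generator for the Euclidean norm.

We implement generators in John coordinates. By Gram–Schmidt we may assume that the measured directions are orthonormal, so there are at most $n$ of them.

**Algorithm 1: Trust-region method in generated subspaces**

**Inputs:** a $D$-generator and $L,\Phi,\epsilon$. Set $K=\lceil16DT\rceil$, $\sigma=\epsilon/(4\sqrt{nD})$ and $\delta=\sigma/(4n^3DL)$.

For $t=0,\dots,K-1$:

1. Run the generator to obtain $v_t$. Answer each direction $y$ by $(\phi(x_t+\delta y)-\phi(x_t))/\delta$ plus an independent $N(0,\sigma^2)$ variable.
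2. Compute $\hat c_t=(\phi(x_t+\delta v_t)-\phi(x_t))/\delta$.
3. Minimize the model $s\mapsto\phi(x_t)+\hat c_ts$ over $|s|\le\Delta_t=|\hat c_t|/L$. This gives the trial point $x_t-\hat c_tv_t/L$.
4. Take the trial point as $x_{t+1}$ if it lowers $\phi$. Otherwise keep $x_t$.

Return one of $x_0,\dots,x_{K-1}$, chosen uniformly.

**Lemma 2.2 (Finite differences preserve alignment).** *Given $x_t$, let $g=\nabla\phi(x_t)$. Step 1 uses at most two new evaluations in expectation, and*
$$
\mathbb E\langle g,v_t\rangle^2\ge\|g\|_*^2/(4D)-n\sigma^2.
$$

*Proof.* First suppose that the difference quotients equal $\langle g,y\rangle$. The answers then have the law of exact measurements of $\tilde g=g+\sigma\gamma$. We have $\mathbb E\|\tilde g\|_*^2\ge\|g\|_*^2$ and $\langle g,v\rangle^2\ge\frac12\langle\tilde g,v\rangle^2-\sigma^2|\gamma|^2$. This ideal run therefore satisfies
$$
\mathbb E\langle g,v\rangle^2\ge\|g\|_*^2/(2D)-n\sigma^2.
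$$

Each actual quotient has error at most $L\delta n/2$. Gaussians of variance $\sigma^2$ whose means differ by $\zeta$ are within total variation distance $\zeta/\sigma$. So the two runs can be coupled to agree except with probability $n^2L\delta/\sigma=1/(4nD)$. Both claims follow, because $\langle g,v\rangle^2\le\|g\|_*^2$ and at most $n$ directions are measured. ∎

**Theorem 2.3.** *If $X$ has a $D$-generator, then $N(X,T)\le4\lceil16DT\rceil+1$.*

*Proof.* Put $c_t=\langle\nabla\phi(x_t),v_t\rangle$, so that $|\hat c_t-c_t|\le\sigma$. By Assumption 1.2,
$$
\phi(x_t)-\phi(x_{t+1})\ge\frac{c_t\hat c_t}{L}-\frac{\hat c_t^2}{2L}\ge\frac{c_t^2-\sigma^2}{2L}.
$$
By Lemma 2.2 the expected decrease is at least $(\mathbb E\|\nabla\phi(x_t)\|_*^2-\epsilon^2/2)/(8DL)$. Summing over $t$ gives
$$
\mathbb E\|\nabla\phi(\hat x)\|_*^2\le 8DL\Phi/K+\epsilon^2/2\le\epsilon^2.
$$
An iteration uses at most four evaluations in expectation. ∎

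## 3 Generating well aligned subspaces.

### 3.1 Arbitrary norms.

The contact points play the role of a well poised sample set. If $|g|$ is large compared with $\|g\|_*$, a random contact point is already well aligned with $g$. If $|g|$ is small, a short Gaussian sketch approximates $g$ in the dual norm. We balance these two cases.

**Proposition 3.1.** *Every norm has a $C\sqrt{n\,k(X)}$-generator.*

*Proof.* In John coordinates let $w=\mathbb E\|\gamma\|_*\ge\sqrt{2/\pi}$ and $m=\lceil\sqrt n\,w\rceil$. The generator has two branches, and returns $0$ if neither is taken.

- With probability $1/2$, return a contact point, choosing $u_i$ with probability $c_i/n$. This contributes $|g|^2/(2n)$ to $\mathbb E\langle g,v\rangle^2$.
- With probability $1/(2m)$, form $\hat g=m^{-1}\sum_{t\le m}\langle g,\gamma_t\rangle\gamma_t$ from independent Gaussian directions. Return a maximizer of $\langle\hat g,\cdot\rangle$ on the unit ball.

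Split each $\gamma_t$ along $g$ and $g^\perp$. Then $\hat g-g$ has the law of
$$
(\chi_m^2/m-1)\,g+(\chi_m/m)\,|g|\,P_{g^\perp}\gamma,
$$
with $\chi_m$ and $\gamma$ independent. Jensen's inequality gives $\mathbb E\|P_{g^\perp}\gamma\|_*\le w$, so $\mathbb E\|\hat g-g\|_*\le3w|g|/\sqrt m$. In this branch, $\langle g,v\rangle\ge\|g\|_*-2\|\hat g-g\|_*$.

If $12w|g|\le\sqrt m\,\|g\|_*$, the second branch therefore contributes at least $\|g\|_*^2/(8m)$. Otherwise the first contributes at least $m\|g\|_*^2/(288nw^2)$. Hence we have a $C\sqrt n\,w$-generator, and $w^2\le Ck(X)$ by (1.3). ∎

### 3.2 Symmetric norms.

Let $\mathbf 1_j$ be a vector with $j$ ones and zeros elsewhere, and put $h(j)=\|\mathbf 1_j\|_*$. Symmetric norms are monotone in the absolute values of the entries. Also $h(j)/j$ is nonincreasing and $\|\mathbf 1_j\|=j/h(j)$.

Write $g_1^*\ge g_2^*\ge\cdots$ for the sorted absolute entries of $g$, and put $\lambda=\log(8n)$. We call a power of two *dyadic*. Splitting the sorted entries into dyadic blocks gives
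$$
\|g\|_*\le C\lambda\max_{r\le n\text{ dyadic}}h(r)\,g_r^*.\tag{3.1}
$$
Since $g_r^*\le r^{-1/q}\|g\|_q$, it follows that
$$
\beta_q:=\max_{r\le n\text{ dyadic}}h(r)\,r^{-1/q}\quad\text{satisfies}\quad\beta_q\le b_q\le C\lambda\beta_q.\tag{3.2}
$$
Let $j_*$ attain the maximum defining $\beta_2$.

The next generator subsamples the coordinates and then sketches the sample, as in streaming algorithms [4, 8, 14].

**Proposition 3.2.** *Every symmetric norm has a $C\lambda^5\sqrt n\,(\beta_4/\beta_2)^2$-generator. Only the normalization of its output depends on the norm.*

*Proof.* Choose a dyadic $j\le n$ uniformly. With probability $1/2$, return a normalized vector having random signs on $j$ random coordinates. The choice $j=j_*$ alone contributes at least
$$
A_1=c\,\beta_2^2|g|^2/(n\lambda)
$$
to $\mathbb E\langle g,v\rangle^2$.

Otherwise choose a dyadic $\theta\in[1/n,1]$ and a dyadic $m\in[1,2n]$ uniformly, and continue with probability $1/m$ as follows.

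1. Include each coordinate in a set $S$ independently with probability $\theta$.
2. Estimate the restriction $g_S$ by the Gaussian sketch above, with $m$ directions supported on $S$. If $m\ge n$, measure $g_S$ exactly instead.
3. Return the normalized sign vector of the $j$ largest estimated entries.

Let $r$ attain the maximum in (3.1), and put $a=g_r^*$. We may assume $g\ne0$. Consider the outcome in which $j=\min\{r,j_*\}$, $\theta=\min\{1,8j/r\}$, and $m$ is the least dyadic number at or above
$$
\min\{n,\ C\lambda j|g|^2/(ra^2)\}.
$$

By the Chebyshev and Markov inequalities, with probability at least $1/2$ the set $S$ contains $j$ of the $r$ largest entries and $|g_S|^2\le4\theta|g|^2$. Given such an $S$, Bernstein's inequality [17] and a union bound show that, with probability at least $1/2$, every entry is estimated within $a/4$.

The selected entries then have the correct signs and magnitude at least $a/2$, so $\langle g,v\rangle\ge ah(j)/2$. This outcome contributes at least $ca^2h(j)^2/(m\lambda^3)$, hence at least
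$$
A_2=c\,a^4r\,h(j)^2/(j|g|^2\lambda^4).
$$

The unknown $|g|$ cancels in the geometric mean:
$$
A_1+A_2\ge c\,\lambda^{-5/2}a^2\,\beta_2\,h(j)\sqrt{r/(jn)}.
$$

We claim that $\beta_2h(j)\sqrt{r/j}\ge h(r)^2\beta_2^2/\beta_4^2$. If $r\ge j_*$, the left side equals $\beta_2^2\sqrt r$, and the claim follows from the definition of $\beta_4$. If $r<j_*$, it equals $\beta_2h(r)$, and the claim follows from $h(r)\le h(j_*)\le\beta_4^2/\beta_2$. Now apply (3.1). ∎

### 3.3 Unitarily invariant norms.

Define $h$, $\beta_q$ and $j_*$ from the underlying symmetric norm on $\mathbb R^d$. Then $b_\infty=h(d)$, and (3.1) holds for the singular values $\sigma_r$ of the gradient $G$. A product of $G$ or $G^T$ with a vector costs $d$ measurements. We use randomized subspace iteration [13].

**Proposition 3.3.** *Every unitarily invariant norm on $d\times d$ matrices has a $C\lambda^4d\,(b_\infty/\beta_2)^2$-generator. Only the normalization of its output depends on the norm.*

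*Proof.* Choose a dyadic $j\le d$ uniformly and let $t=\lceil C\lambda\rceil$. Continue with probability $1/((2t+1)dj)$. Draw a Gaussian $d\times j$ matrix $\Omega$, and let $Z$ be an orthonormal basis for the range of $(GG^T)^t\Omega$. Compute the thin singular value decomposition $Z^TG=U\Sigma V^T$, and return the normalization of $ZUV^T$.

Assume $\sigma_j>0$. In the left singular basis of $G$, let $\Omega_1$ consist of the first $j$ rows of $\Omega$, and $\Omega_2$ of the others. With probability at least $1/2$, the spectral norms of $\Omega_2$ and $\Omega_1^{-1}$ are at most $C\sqrt d$ [11, 17].

Let $y=(GG^T)^t\Omega z$. Its first $j$ coordinates have length at least $\sigma_j^{2t}|\Omega_1z|$. Its component along singular values below $\sigma_j/2$ has length at most $Cd\,(\sigma_j/2)^{2t}|\Omega_1z|$, which is smaller. Hence $|G^Ty|\ge\sigma_j|y|/3$ on the range of $Z$, and $\langle G,v\rangle\ge h(j)\sigma_j/3$. Therefore
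$$
\mathbb E\langle G,v\rangle^2\ge c\,h(j)^2\sigma_j^2/(dj\lambda^2)\qquad\text{for every dyadic }j\le d.
$$

Let $r$ attain the maximum in (3.1), and take $j=\min\{r,j_*\}$. Then
$$
h(j)^2/j\ge h(r)^2\beta_2^2/h(d)^2.
$$
This is immediate if $r\ge j_*$. Otherwise it follows from $1/r\ge1/j_*=\beta_2^2/h(j_*)^2$. Since $\sigma_j\ge\sigma_r$, (3.1) completes the proof. ∎

## 4 Lower bounds on the dimension factor.

In this section $|\cdot|$ is any Euclidean norm with $|x|\le\|x\|$, so that $\|g\|_*\le|g|$. We put $w=\mathbb E\|\gamma\|_*$. Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, $\psi(t)=t$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$.

We will hide a few large gradient components in a Gaussian background. The background has large Euclidean length, so the quadratic $\frac12|x|^2+\langle g,x\rangle$ would have a large initial gap. The following modification avoids this.

**Lemma 4.1 (A function that reveals one measurement).** *Let $\|g\|_*^2\le A$, put $\nu(x)=A+|x|^2/4$, and define*
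$$
\phi_g(x)=\tfrac12|x|^2+\nu(x)\,\psi\big(\langle g,x\rangle/\nu(x)\big).
$$
*Then Assumptions 1.1 and 1.2 hold with $\Phi=2A$ and $L=C$. If $|\langle g,x\rangle|\le\sqrt A\,|x|$, then $\nabla\phi_g(x)=x+g$.*

*Proof.* We have $\phi_g(0)=0$, and $|\psi|\le2$ gives $\phi_g\ge-2A$. With $t=\langle g,x\rangle/\nu$,
$$
\nabla\phi_g=x+\psi'(t)\,g+\tfrac12\big(\psi(t)-t\psi'(t)\big)x,
$$
$$
\nabla^2\phi_g=\Big(1+\tfrac12\big(\psi(t)-t\psi'(t)\big)\Big)I+\frac{\psi''(t)}{\nu}\,(g-tx/2)(g-tx/2)^T.
$$
Where $\psi''(t)\ne0$, we have $\|g-tx/2\|_*^2\le2A+2|x|^2\le8\nu$. This bounds the Hessian as a map from $X$ to its dual. The last claim follows from $\sqrt A\,|x|\le\nu(x)$. ∎

The next lemma adapts the coordinatewise comparison used for adaptive sensing in [1]. Let $u_i$ be Euclidean unit vectors with $\sum_ic_iu_iu_i^T=I$ and $0<c_i\le1$. For $1\le r\le n/2$, let $s_i\in\{0,\pm1\}$ be independent and symmetric, with $\mathbb P(s_i\ne0)=\theta_i=rc_i/n$. Put
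$$
g=a\sum_is_iu_i+\tau\gamma.\tag{4.1}
$$

**Lemma 4.2 (Hidden components stay hidden).** *Suppose that a procedure makes $m$ adaptive orthonormal measurements of (4.1) and outputs $x$. Let $P$ be the projection onto the measured directions, and let $\kappa=a^2m/(\tau^2n)$.*

*(i) If $\kappa\le c$ and $m\le cn$, then with probability at least $1/25$, at least $r/10$ indices satisfy $|\langle u_i,x+g\rangle|\ge a/2$.*

*(ii) $\mathbb E|Pg|^2\le2\tau^2m+2a^2r$. If the $u_i$ are orthonormal, then also $\mathbb E|Pg|^2\le2\tau^2m+8a^2r\kappa$.*

*Proof.* The *transcript* consists of the random seed and all answers. Let $\mathbb P_i^0$ and $\mathbb P_i^\pm$ be the joint laws of the transcript and $(s_l)_{l\ne i}$, given $s_i=0$ and $s_i=\pm1$ respectively.

Given $s$ and the past, each answer is Gaussian with variance $\tau^2$. The chain rule for relative entropy gives
$$
K_i:=\mathrm{KL}(\mathbb P_i^0\,\|\,\mathbb P_i^\pm)=\frac{a^2e_i}{2\tau^2},\qquad e_i:=\mathbb E\big[|Pu_i|^2\mid s_i=0\big]\le2\,\mathbb E|Pu_i|^2.
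$$
Since $\sum_i c_i|Pu_i|^2=m$, we obtain $\sum_i\theta_ie_i\le2rm/n$ and $\sum_i\theta_iK_i\le r\kappa$.

(i) Given $s$ and the transcript, $P^\perp\gamma$ is standard Gaussian on the unmeasured subspace. Write
$$
\langle u_i,x+g\rangle=B_i+as_i|P^\perp u_i|^2,\qquad B_i=\Big\langle u_i,\ x+Pg+a\sum_{l\ne i}s_lP^\perp u_l+\tau P^\perp\gamma\Big\rangle.
$$
The law of $B_i$ given the transcript and $(s_l)_{l\ne i}$ does not depend on $s_i$.

Under $s_i=0$, the two events $\{\pm B_i\ge0,\ |Pu_i|^2\le1/2\}$ have total probability at least $1-2e_i$. Pinsker's inequality therefore gives
$$
\mathbb P\big(|\langle u_i,x+g\rangle|\ge a/2\ \big|\ s_i\ne0\big)\ge\tfrac12-e_i-\sqrt{K_i/2}.
$$

Let $Z$ count the indices with $s_i\ne0$ for which this event occurs. Then
$$
\mathbb EZ\ge r\big(\tfrac12-2m/n-\sqrt{\kappa/2}\big)\ge0.4\,r,\qquad \mathbb EZ^2\le r+r^2\le2r^2.
$$
By Cauchy–Schwarz, $\mathbb P(Z\ge r/10)\ge0.3^2/2>1/25$.

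(ii) The first bound follows from $\mathbb E|P\gamma|^2=m$ and $\mathbb E|\sum_is_iu_i|^2=r$.

For the second, let $\hat s_i$ be the mean of $s_i$ given the transcript, and let $p_\pm$ be the densities of the transcript given $s_i=\pm1$. The unconditional density is at least $\theta_i(p_++p_-)/2$. Hence
$$
\mathbb E\hat s_i^2\le\frac{\theta_i}{2}\int\frac{(p_+-p_-)^2}{p_++p_-}\le\theta_i\int(\sqrt{p_+}-\sqrt{p_-})^2\le4\theta_iK_i.
$$
The last step uses the triangle inequality through the law given $s_i=0$, and the bound of squared Hellinger distance by relative entropy.

The vector $Pg$ is determined by the transcript, so it equals its conditional mean:
$$
Pg=aP\sum_i\hat s_iu_i+\tau\,\mathbb E[P\gamma\mid\text{transcript}].
$$
Orthonormality and Jensen's inequality finish the proof. ∎

**Lemma 4.3 (Euclidean subspaces of the dual).** *$N(X,4T)\ge N(\ell_2^{k(X)},T)$.*

*Proof.* Choose a linear map $W$ from $\mathbb R^{k(X)}$ to the dual space with $|p|\le\|Wp\|_*\le2|p|$. For $f$ on $\ell_2^{k(X)}$, put $\phi(x)=f(W^Tx)$. The gap is unchanged, the Lipschitz constant grows by at most a factor $4$, and $\|\nabla\phi(x)\|_*\ge|\nabla f(W^Tx)|$. ∎

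**Proposition 4.4.** *There is an absolute constant $T_0$ such that:*

*(a) $N(X,T_0)\ge c\,k(X)$ for every norm;*

*(b) $N(X,T_0)\ge c\sqrt n\,(\beta_4/b_2)^2$ for every symmetric norm;*

*(c) $N(X,T_0T)\ge c\sqrt{nT}$ for every norm and $1\le T\le n$.*

*Proof.* Bounded right-hand sides need only $N\ge1/2$. This holds because, without an evaluation, a method cannot distinguish $\frac12|x+u|^2$ from $\frac12|x-u|^2$ for a contact point $u$. We may thus assume that $n$, and the numbers $m$ below, are large.

*The reduction.* Suppose that the parameters in (4.1) satisfy three conditions:

- the hypotheses of Lemma 4.2(i) hold;
- $\mathbb E\|g\|_*\le C\sqrt T$, and $\mathbb E|Pg|^2\le CT$ for every procedure;
- the event in Lemma 4.2(i) implies $\|x+g\|_*\ge1/20$.

Take a method with expected cost at most $(m-1)/200$. Run it on $\phi_g$ with $A=C'T$, and stop it after $m-1$ evaluations. Each evaluation is computed from one measurement. Spend one more measurement on the output $x$, so that $|\langle g,x\rangle|\le|Pg|\,|x|$.

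For large $C'$, each of the events $\|g\|_*^2>A$ and $|Pg|^2>A$ has probability at most $1/200$. The probability that $\|g\|_*^2\le A$ and the method is stopped early is also at most $1/200$.

By Lemmas 4.1 and 4.2, with probability at least $1/40$ the function is admissible and the method returns a point with $\|\nabla\phi_g\|_*\ge1/20$. So for $\epsilon=1/1000$ it fails on some admissible function. Hence $N(X,C''T)\ge cm$.

*Symmetric norms with small $w$.* Scale the norm so that $b_2=1$, which gives $h(r)^2\le r$. Fix an integer $r\le n/2$, put $m_0=\sqrt{n/r}\,h(r)^2\le n$, and assume for now that $w^2\le Cm_0$.

Use the coordinate vectors, with $a=1/h(r)$, $\tau^2=1/m_0$ and $m=\lfloor cm_0\rfloor$. Then $\kappa\le c\,h(r)^2/r\le c$, and Lemma 4.2(ii) gives $\mathbb E|Pg|^2\le C$. Since $h(j)\le(1+j/r)h(r)$, we have $\mathbb E\|g\|_*\le2+\tau w\le C$. The event in Lemma 4.2(i) implies
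$$
\|x+g\|_*\ge a\,h(\lceil r/10\rceil)/2\ge1/20.
$$
The reduction with $T=1$ gives $N(X,C)\ge cm_0$.

(a) The preceding case includes $\ell_2^n$ with $r=\lfloor n/2\rfloor$. Apply Lemma 4.3.

(b) If $w^2>m_0$, then (a) and (1.3) already give the bound $cm_0$. So this bound holds for every $r\le n/2$. Maximize over dyadic $r$, halving $r$ if it exceeds $n/2$.

(c) Use John coordinates and put $m_0=\sqrt{nT}$. As in (b), we may assume $w^2\le m_0$. Take the contact points, with $r=a=1$, $\tau^2=m_0/n$ and $m=\lfloor cm_0\rfloor$. Then $\kappa\le c$, $\mathbb E|Pg|^2\le2T+2$ and $\mathbb E\|g\|_*\le1+\sqrt T$. Since $\|u_i\|=1$, the event in Lemma 4.2(i) implies $\|x+g\|_*\ge1/2$. The reduction applies. ∎

Combining Theorem 2.3 with Propositions 3.1 and 4.4 gives the first main result.

**Theorem 4.5.** *For every norm on $\mathbb R^n$,*
$$
c\max\{\sqrt n,\ k(X)\}\le D(X)\le C\sqrt{n\,k(X)}.
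$$

**Theorem 4.6.** *Up to a factor $\log^C(8n)$ in each direction:*

- *$D(X)$ equals $\sqrt n\,(b_4/b_2)^2$ for every symmetric norm;*
- *$D(X)$ and $k(X)$ both equal $d\,(b_\infty/b_2)^2$ for every unitarily invariant norm on $d\times d$ matrices.*

*Proof.* The upper bounds on $D(X)$ follow from Theorem 2.3, Propositions 3.2 and 3.3, and (3.2). The symmetric lower bound follows from Proposition 4.4(b) and (3.2).

For matrices, averaging over permutations of the singular values gives $\|G\|_*\ge(h(d)/d)\sum_i\sigma_i(G)$. A Gaussian matrix satisfies $\mathbb E\sum_i\sigma_i\ge cd^{3/2}$. Thus (1.3) yields $k(X)\ge cd\,(b_\infty/b_2)^2$, and Theorem 4.5 applies. ∎

## 5 Lower bounds at high accuracy.

We now force a method to solve about $T$ separate problems in sequence. The chain of [6], used in [16, 18], needs a new dimension for each link. We use a binary counter with polylogarithmically many variables, which fits into any normed space of sufficient dimension. For Euclidean gradient queries, lower bounds in fixed dimension appear in [19]. The construction below is self-contained.

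Let $R$ be a sufficiently large integer, let $1\le H\le R$, and put $J=2^H$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. A *lock* on a Euclidean space $Y$ is a pair of smooth functions $f$ and $\Theta\ge0$ whose values, gradients and Hessians are bounded by $R^2$.

Number the leaves of a complete binary tree $1,\dots,J$ from left to right, and give leaf $j$ a lock $(f_j,\Theta_j)$. For $j<J$, *node $j$* is the lowest common ancestor of leaves $j$ and $j+1$. It has a height $a(j)$ and a sign vector $s_j\in\{\pm1\}^R$.

The counter is $z=(z_1,\dots,z_H)\in(\mathbb R^R)^H$. We say that $z$ *opens* node $j$ if $s_{j,l}\,z_{a(j),l}>0$ for every $l$.

**Lemma 5.1 (Locks in sequence).** *There are functions $\phi$ and $\phi^{(j)}$ of $(y,z)$ with the following properties for every $j<J$.*

*(i) The Euclidean norm of $\nabla^2\phi$ is at most $CR^3$, and $\phi(0)-\inf\phi\le CR^2J$.*

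*(ii) $\phi^{(j)}(y,z)$ is determined by $(y,z)$, the number $f_j(y)$, and the locks and signs of index below $j$. It equals $\phi(y,z)$ if $\Theta_j(y)=0$ and $z$ opens no node of index at least $j$.*

*(iii) If $z$ opens no node of index at least $j$, and $|\nabla_z\phi|\le R^{-8}$, then some $i\le j$ satisfies*
$$
\Theta_i(y)<1\qquad\text{and}\qquad|\nabla_y\phi-y-\nabla f_i(y)|\le1/R.
$$

*Proof.* Put $\delta=R^{-5}$ and $\omega_a=R\,2^{a/2}$. For node $j$ of height $a$, write $t_l=s_{j,l}z_{a,l}$ and define
$$
\mu_j=-\log\sum_le^{-t_l},\qquad\alpha_j=\prod_l\chi(t_l/\omega_a).
$$
Then $\min_lt_l-\log R\le\mu_j\le\min_lt_l$. The partial derivatives $\pi_l=\partial\mu_j/\partial t_l$ are positive and sum to one, and the Hessian of $\mu_j$ has norm at most one.

Let $\eta_a$ be smooth and nondecreasing, zero on $(-\infty,0]$, of slope one on $[1,2\omega_a]$, and at most $4\omega_a$. Choose it with first two derivatives bounded by $C$.

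At leaf $j$ place the function $f_j-\delta R\,\Theta_j\,\psi(\mu_j/R)$, omitting the second term for $j=J$. It is bounded by $M_0=2R^2$. At node $j$ of height $a$, combine the functions $F_{\rm L},F_{\rm R}$ of its children into
$$
F=(1-\alpha_j)F_{\rm L}+\alpha_j(F_{\rm R}-M_0-M_{a-1})-\eta_a(\mu_j),
$$
where $M_a=2M_{a-1}+M_0+4\omega_a$. Finally set
$$
\phi=\tfrac12|y|^2+\frac{\delta}{2R}\sum_{a,l}\sqrt{1+z_{a,l}^2}+F_{\rm root}.
$$

(i) By induction, functions at height $a$ take values in $[-M_a,M_0]$, and $M_a\le CR^22^a$. This gives the bound on the gap.

We have $|\nabla\alpha_j|\le C\sqrt R/\omega_a$, and the Hessian of $\alpha_j$ has norm at most $CR/\omega_a^2$. Each step forms a convex combination of the children. Hence the gradient bound increases by at most $CR^22^{a/2}$ at height $a$, and is at most $C'R^22^{a/2}$ there. The Hessian bound then increases by at most $CR^2$ per level.

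(ii) Define $\phi^{(j)}$ by replacing $\Theta_j$, and all $\alpha_i$ and $\eta_{a(i)}(\mu_i)$ with $i\ge j$, by zero. The latter quantities do vanish at an unopened node. Every leaf beyond $j$ lies in the right subtree of a node of index at least $j$, so it disappears.

(iii) Descend from the root, maintaining that every ancestor has $\alpha\in\{0,1\}$ and selects the current subtree. Suppose that the current node is $i$, of height $a$. Among its descendants only leaf $i$ depends on $z_a$. Also $F_{\rm R}-M_0-M_{a-1}\le F_{\rm L}$. Consequently
$$
\frac{\partial\phi}{\partial t_l}\le\frac{\delta}{2R}\,\frac{t_l}{\sqrt{1+t_l^2}}-\pi_l\big[\eta_a'(\mu_i)+\delta\,W_i\,\Theta_i\,\psi'(\mu_i/R)\big],\tag{5.1}
$$
where $W_i\in[0,1]$ is the weight of leaf $i$ in the convex combinations.

If $1\le\mu_i\le2\omega_a$, the sum of (5.1) over $l$ is below $-1/2$, contradicting $|\nabla_z\phi|\le R^{-8}$. So either $\mu_i<1$ and $\alpha_i=0$, or $\mu_i>2\omega_a$ and $\alpha_i=1$.

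The descent therefore ends at a leaf $i$ with $W_i=1$. We have $i\le j$, because the later nodes are unopened. The estimate for $\nabla_y\phi$ follows from $2\delta R\cdot R^2\le1/R$.

The path to leaf $i$ turns left at node $i$, so $\mu_i<1$. By (5.1), no $t_l$ at that node is below $-1$. Hence $\mu_i\ge-R$ and $\psi'(\mu_i/R)=1$. If $\Theta_i\ge1$, the sum of (5.1) would be at most $-\delta/2<-R^{-7}$, again a contradiction. ∎

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $X$ be any normed space of dimension $n$, put $\lambda=\log(8nT)$, and suppose that $T\ge\max\{1,\lambda^C\}$.*

*(a) If $k(X)\ge\lambda^C$, then $N(X,T)\ge k(X)\,T/\lambda^C$.*

*(b) If $n\ge\lambda^C$, then $N_{\rm det}(X,T)\ge nT/\lambda^C$.*

*Proof.* Take $R=\lceil C_1\lambda\rceil$ with $C_1$ large, and let $J$ be the largest power of two with $J\le T/R^{30}$. Treat the output as a final query. We allow $J-1$ phases of $m$ queries each, and answer the queries of phase $j$ by $\phi^{(j)}$.

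(a) By Lemma 4.3 it suffices to work in $\ell_2^k$, where $k=k(X)$. Take $\dim Y=k-RH\ge k/2$ and $m=\lfloor ck\rfloor$. Choose the $s_j$ and unit vectors $g_j\in Y$ independently and uniformly, and put
$$
f_j=2\psi(\langle g_j,y\rangle/2),\qquad\Theta_j=\chi(-4\langle g_j,y\rangle)\,\big(1-\chi(|y|^2/4)\big).
$$

If $|y+\nabla f_j|\le1/4$, then $|y|\le5/4$. It follows that $\nabla f_j=g_j$, $\langle g_j,y\rangle\le-3/4$ and $\Theta_j=1$. On the other hand, $\Theta_j>0$ requires $|\langle g_j,y\rangle|>|y|/12$.

The earlier phases are independent of $g_j$, and phase $j$ makes at most $m$ measurements of it. By rotation invariance, $m$ adaptive orthonormal measurements of $g_j$ have the law of its first $m$ coordinates. For small $c$, some query of phase $j$ therefore has $\Theta_j>0$ with probability at most $e^{-c'k}$.

A query of phase $j$ is independent of $s_i$ for $i\ge j$, so it opens node $i$ with probability at most $2^{-R}$. The total probability of these exceptions is at most
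$$
Je^{-c'k}+J^2m\,2^{-R}\le1/4.
$$

Outside the exceptions, all answers equal those of $\phi$ by Lemma 5.1(ii), and every query has $|\nabla\phi|>R^{-8}$ by Lemma 5.1(iii). A method with expected cost below $Jm/16$ exceeds the allowed number of queries with probability at most $1/4$. So its expected gradient norm is at least $R^{-8}/2$ on some instance.

For $\epsilon=R^{-8}/4$, Lemma 5.1(i) gives $L\Phi/\epsilon^2\le CR^{21}J\le T/4$. This proves (a).

(b) Use John coordinates, in which Euclidean smoothness implies Assumption 1.2. For every subspace $E$ we have $\sum_ic_i|P_Eu_i|^2=\dim E$. So some contact point satisfies $|P_Eu|^2\le\dim E/n$.

Consequently, if $\dim E\le n/(2R^6)$, we can successively choose up to $R^2$ contact points, each having a projection of length at most $R^{-3}$ onto the span of $E$ and its predecessors.

First do this with $E=\{0\}$ to obtain $RH$ points. Let the counter range over their span, in orthonormal coordinates, and let $Y$ be the orthogonal complement. The Gram matrix of these points is within $1/R$ of the identity. Hence $\|z\|\le2R|z|$ on their span, and
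$$
|\nabla_z\phi|\le2R\,\|\nabla\phi\|_*.\tag{5.2}
$$

Take $m=\lfloor n/(4R^6)\rfloor$. During phase $j$, answer as if $f_j(y)=0$. At the end of the phase, let $E$ be spanned by the counter space and the queries of the phase, and choose $u_1,\dots,u_R$ as above.

Since $2^R>Jm$, we can choose $s_j$ so that no query so far opens node $j$. We can also choose $\sigma\in\{\pm1\}^R$ so that no query of this phase has $\sigma_l\langle u_l,y\rangle<0$ for every $l$. Put
$$
g=P_{E^\perp}\sum_l\sigma_lu_l,\qquad f_j=\psi(\langle g,y\rangle),\qquad\Theta_j=\chi\big(2\langle g,y\rangle^2\big)+\prod_l\chi\big(-8\sigma_l\langle u_l,y\rangle\big).
$$
Then $g\in Y$, $|g|\le2\sqrt R$ and $\sigma_l\langle u_l,g\rangle\ge3/4$. The pair $(f_j,\Theta_j)$ is a lock, and both functions vanish at every query of the phase. Give the last leaf the zero lock. By Lemma 5.1(ii), all answers agree with one function $\phi$.

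Suppose that some query has $\|\nabla\phi\|_*\le R^{-10}$. By (5.2), Lemma 5.1(iii) applies and gives a lock with $\Theta_i<1$. For the vectors of that lock, $|\langle g,y\rangle|<1$, so $\nabla f_i=g$. Moreover,
$$
|\langle u_l,y+g\rangle|\le\|\nabla\phi\|_*+|\nabla_z\phi|+1/R\le1/4.
$$
Hence $\sigma_l\langle u_l,y\rangle\le-1/2$ for every $l$, which forces $\Theta_i\ge1$. This is a contradiction.

For $\epsilon=R^{-10}$ we have $L\Phi/\epsilon^2\le CR^{25}J\le T$, and at least $(J-1)m$ evaluations are needed. ∎

**Corollary 5.3.** *Let $T\ge1$ and $\lambda=\log(8nT)$, and suppose that $\min\{n,T\}\ge\lambda^C$. Up to a factor $\lambda^C$:*

- *$N_{\rm det}(X,T)$ equals $nT$ for every norm;*
- *$N(X,T)$ equals $D(X)\,T$ for every unitarily invariant norm on square matrices, and for $\ell_p$ with $p\ge4/3$.*

*Proof.* Steepest descent with finite differences gives $N_{\rm det}\le CnT$, which matches Theorem 5.2(b).

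For the norms in the second statement, $k(X)\ge c\sqrt n$ and $k(X)\ge D(X)/\lambda^C$. For matrices this follows from Theorem 4.6 and its proof. For $\ell_p$ it follows from Theorem 4.6 and (1.3), since $\mathbb E\|\gamma\|_q\ge cn^{1/q}$ for the conjugate exponent $q\le4$. Apply Theorem 5.2(a). ∎

## 6 Conclusions.

With exact function values, the dimension factor of randomized DFO depends on the norm of the trust region. It is never below order $\sqrt n$, and the $\ell_1$ and nuclear norms attain this value up to logarithms. It is of order $n$ exactly when the dual space has a nearly Euclidean subspace of proportional dimension. In the range of Corollary 5.3, randomization is necessary for any polynomial saving.

Two questions remain open. For $\ell_p$ with $p<4/3$, our randomized lower bound $\sqrt{nT}$, valid for $T\le n$, matches the upper bound $\tilde O(\sqrt n\,T)$ only for polylogarithmic $T$. For norms without symmetry, we have the two-sided estimate (1.1) but no formula.
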